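# Distributed Ranking of Finitely Many Items: Two Rounds Are Near-Optimal and One Round Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication among local processors improves the error bounds of particular distributed ranking algorithms. This paper shows that it can be necessary for all algorithms. We consider $m$ machines, each holding $b$ i.i.d. real-valued ratings of $k$ items. They send $T$ bits in total, and a global machine without data outputs an ordering. With no assumption on the distribution, and for $T$ above order $k$, we prove that the minimax excess misranking risk over the best ordering is $\sqrt{k/(mb)}+\sqrt{(k/T)\min\{1,k/b\}}$, capped at one. Two rounds attain this rate, and further rounds do not improve it. In contrast, when $b\ge k^5$, no one-round protocol with fewer than order $k^2$ bits has a better worst-case risk than a single machine, however many machines are available. Order $k^2$ bits close this gap. All rates and thresholds hold up to logarithmic factors, and computation is unrestricted.

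## Introduction

In divide and conquer learning, each local machine summarizes its own data once, and a global machine combines the summaries (Zhang, Duchi, and Wainwright 2015). Chen, Li, and Pan (2019) analyzed this scheme for least squares ranking. Following Lin, Wang, and Zhou (2020), Chen et al. (2021) added Newton-Raphson communications and obtained DLSRank-C, whose guarantee allows more machines. Their motivation was that averaging cannot repair the weaknesses of local estimators, so the processors have to exchange information. Related strategies exist for tuplewise learning (Vogel et al. 2019), rank regression (Zhang, Zhu, and Yang 2026) and robust kernel methods (Meng, Guo, and Mao 2026).

This motivation raises two questions. How much communication does ranking require? Is the exchange among processors necessary, or could a better summary replace it? Upper bounds for particular algorithms cannot settle either question. The choice of risk also matters. DLSRank-C is analyzed as an estimator of the regression function, but evaluated by the misranking risk. These targets differ: an item rated $0$ or $9$ with probabilities $2/3$ and $1/3$ has a larger mean than an item always rated $1$, yet it usually loses to that item.

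We answer both questions for the misranking risk on $k$ items.

- **The optimal trade-off.** Theorem 2 gives the minimax risk of arbitrary interactive protocols, up to logarithmic factors and for every number of machines. A new two-round algorithm attains it. Corollary 1 extends the result to continuous inputs with Hölder preferences of order at most one.
- **The necessity of communication.** Theorem 3, the main result, is a lower bound for all one-round protocols. When $b\ge k^5$, their minimax risk stays at the single-machine level until the budget reaches about $k^2$ bits. Theorem 4 shows that this threshold is sharp up to logarithms. For smaller $b$ our one-round bounds do not always match.

| Total bits | One round | Two or more rounds |
|---|---|---|
| $T\ll k$ | $1$ | $1$ |
| $k\ll T\ll k^2$ | $\sqrt{k/b}$ | $\sqrt{k/(mb)}+k/\sqrt{bT}$ |
| $T\gg k^2$ | $\sqrt{k/(mb)}+k/\sqrt{bT}$ | $\sqrt{k/(mb)}+k/\sqrt{bT}$ |

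Table 1: Minimax excess misranking risk for $b\ge k^5$, up to logarithmic factors.

Bit-constrained minimax rates are known for mean estimation and regression (Braverman et al. 2016; Zhu and Lafferty 2018; Yuan, Guo, and Huang 2025). Our interactive lower bound is of this type and uses the method of Barnes, Han, and Özgür (2020). The new point in Theorem 2 is that ranking attains such a rate, although its risk involves $\binom k2$ comparison probabilities. Gopalan et al. (2025) study the two-party cost of estimating a single pairwise expectation.

Two earlier results are closest to Theorem 3. Arjevani and Shamir (2015) prove a one-round barrier, quadratic in the dimension, for adversarially chosen local quadratic objectives. Salehkaleybar, Sharifnassab, and Golestani (2021) prove one-shot lower bounds when each i.i.d. observation is a general smooth convex loss function. Interaction is also known to help when each party holds one observation (Dagan and Feldman 2020; Acharya et al. 2022). Here the loss is fixed, the data are i.i.d., and every machine has a large sample. To our knowledge, no such separation was known for ranking.

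## Distributed Ranking with Limited Communication

This section defines the problem and states the two-round algorithm.

### Misranking Risk and Protocols

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$, and let $(X,Y),(X',Y')$ be independent draws from it. Unless stated otherwise, $\mathcal X=\{1,\dots,k\}$ with $k\ge2$. The misranking risk of a score function $f$ (Clémençon, Lugosi, and Vayatis 2008), with ties charged one half, is

$$\mathcal R(f)=P\{(Y-Y')(f(X)-f(X'))<0\}+\tfrac12P\{Y\ne Y',\ f(X)=f(X')\}.$$

Put $S_f(x,x')=\operatorname{sgn}(f(x)-f(x'))$ and $\eta(x,x')=E[\operatorname{sgn}(Y-Y')\mid X=x,X'=x']$. Then

$$\mathcal R(f)=\tfrac12P\{Y\neq Y'\}-V(f),\qquad V(f)=\tfrac12E[S_f(X,X')\,\eta(X,X')].\tag{1}$$

The excess risk is $\mathcal R(f)-\inf_g\mathcal R(g)$. Breaking ties among items at random preserves the expected risk, so it suffices to consider the $k!$ orderings.

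Machine $j\le m$ holds a sample $D_j$ of size $b\ge2$, and all $n=mb$ observations are i.i.d. from $\rho$. In a *protocol*, the machines write at most $T\ge1$ bits in total on a public board. They may use public and private randomness. The next writer is determined by the board and the public randomness. A global machine, which has no data, reads the board and outputs a score function.

In a *one-round* protocol, the machines write simultaneously, with message lengths fixed in advance. This covers every divide and conquer method with finite-precision summaries. A *two-round* protocol has a second such round, whose messages may depend on the first.

We write $\mathcal M_1\ge\mathcal M_2\ge\mathcal M_\infty$ for the minimax expected excess risks of one-round, two-round and arbitrary protocols. The worst case is taken over all $\rho$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and

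$$L=\log k,\qquad\Lambda=\log(kn),\qquad\varepsilon_T=\sqrt{\frac kn}+\sqrt{\frac kT\min\Big\{1,\frac kb\Big\}}.$$

### Distributed Fourier Ranking with Communication (DFRank-C)

Each machine sorts its sample by increasing label, breaking ties with independent uniform variables. Let $X_{(1)},\dots,X_{(b)}$ be the sorted inputs. Then

$$Q_\infty(f)=\frac1{b(b-1)}\sum_{i>i'}S_f(X_{(i)},X_{(i')})$$

is unbiased for $V(f)$. Transmitting it directly takes about $k^2$ numbers, so we split it by frequency.

Let $s$ be the $2$-periodic function equal to $\operatorname{sgn}(t)$ on $(-1,1)$. For an integer $G\ge1$, let

$$K_G(t)\propto\Big(\frac{\sin(\pi Gt/2)}{\sin(\pi t/2)}\Big)^4,\qquad\int_{-1}^1K_G=1,$$

be the Jackson kernel. It is an even, nonnegative trigonometric polynomial of degree $2G-2$, and it satisfies $\int_{-1}^1|t|K_G(t)\,dt\le C/G$ (DeVore and Lorentz 1993, Chapter 7). With the periodic convolution $s_G=s*K_G$, define

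$$Q_G(f)=\frac1{b(b-1)}\sum_{i>i'}s_G\Big(\frac{i-i'}b\Big)S_f(X_{(i)},X_{(i')}).$$

Note that $Q_1=0$. Write $s_G(t)=\sum_l\hat s_G(l)e^{\mathrm i\pi lt}$, where $|\hat s_G(l)|\le1$. Since $s_G$ is odd and $S_f$ is antisymmetric,

$$Q_G(f)=\frac{b}{2(b-1)}\sum_{|l|\le2G}\hat s_G(l)\sum_{a,a'}S_f(a,a')\,z_{a,l}\,\overline{z_{a',l}},\qquad z_{a,l}=\frac1b\sum_{i:X_{(i)}=a}e^{\mathrm i\pi li/b}.\tag{2}$$

Thus $O(kG)$ numbers determine $Q_G$ for all orderings.

Fix the number $m_0\le m$ of machines to be used. Let $G$ range over $1,2,4,\dots,G_*$, where $G_*$ is the largest power of two with $G_*^{3/2}\le m_0$. Put $m_G=\lceil m_0G^{-3/2}\rceil$. A superscript $j$ refers to machine $j$.

*Step 1 (On the local machines).* For each $G$, the machines $j\le m_G$ write $z^j_{a,l}$ for all $a\le k$ and $|l|\le4G$, rounded to accuracy $(kn)^{-2}$.

*Step 2 (On the first machine).* Machine 1 uses the board and its own sample to form

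$$\hat V=\big(Q^1_\infty-Q^1_{2G_*}\big)+\sum_G\frac1{m_G}\sum_{j\le m_G}\big(Q^j_{2G}-Q^j_G\big),\tag{3}$$

and writes an ordering that maximizes $\hat V$.

The allocation in (3) follows multilevel Monte Carlo (Giles 2008). Correcting one local objective with summaries from the other machines is the idea behind DLSRank-C and the surrogate loss of Jordan, Lee, and Yang (2019). Step 2 is a weighted feedback arc set problem, and we make no claim about its running time.

## Approximation Analysis

We use the following consequence of the bounded differences inequality (McDiarmid 1989). Suppose that $F(f)$ is a function of independent variables, and that replacing the $i$-th variable changes it by at most $d_i$ for every ordering $f$. Then

$$E\max_f|F(f)-EF(f)|\le C\Big(kL\sum_id_i^2\Big)^{1/2}.\tag{4}$$

The first lemma shows that high frequencies have small variance, so few machines need to report them.

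**Lemma 1** *Replacing one observation and its tie-breaking variable changes $Q_\infty(f)-Q_G(f)$ by at most $C/(bG)$.*

**Proof:** For $0<t<1$, put $e(t)=1-s_G(t)$ and $\tau(t)=\min\{t,1-t\}$. We have

$$|e(t)|\le2\int_{\tau(t)\le|u|\le1}K_G(u)\,du,\qquad e'(t)=-2K_G(t)+2K_G(1-t).$$

The moment bound on $K_G$ gives

$$\sum_{\ell=1}^{b-1}|e(\ell/b)|\le\frac{Cb}G,\qquad\int_0^1\tau(t)|e'(t)|\,dt\le\frac CG.$$

Consider $\sum_{i>i'}e((i-i')/b)S_f(X_{(i)},X_{(i')})$. Delete one observation from the sorted list, keeping the denominator $b$. The pairs containing it contribute at most $2\sum_\ell|e(\ell/b)|$.

The only other pairs affected are those that straddle it, whose rank difference falls from $\ell$ to $\ell-1$. There are at most $\min\{\ell-1,b-\ell\}$ such pairs for each $\ell$. This number is at most $b\tau(t)$ for all $t\in[(\ell-1)/b,\ell/b]$. Their total change is therefore at most $b\int_0^1\tau|e'|$.

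Hence a deletion changes the sum by at most $Cb/G$. A replacement is a deletion followed by an insertion, and division by $b(b-1)$ finishes the proof. □

**Theorem 1** *For every $\rho$, $b\ge2$ and $m_0\le m$, DFRank-C uses at most $Cm_0k\Lambda$ bits and has expected excess risk at most $C\sqrt{kL/(m_0b)}$.*

**Proof:** Since $m_G\le2m_0G^{-3/2}$, Step 1 uses at most $\sum_GCm_GkG\Lambda\le Cm_0k\Lambda$ bits. Step 2 uses at most $CkL$ bits.

Before rounding, the expectations in (3) telescope to $E\hat V=V$. By Lemma 1, the sum of squared differences for the term indexed by $G$ is at most

$$bm_G\Big(\frac C{bGm_G}\Big)^2\le\frac C{m_0b\sqrt G}.$$

For the first term of (3) it is at most $C/(bG_*^2)\le C/(m_0b)$. Applying (4) to each term and summing the geometric series yields

$$E\max_f|\hat V(f)-V(f)|\le C\sqrt{kL/(m_0b)}.$$

By (2) and $\sum_a|z_{a,l}|\le1$, rounding changes $\hat V$ by at most $CG_*k(kn)^{-2}\le C/n$. Finally, the excess risk of a maximizer of $\hat V$ is at most $2\max_f|\hat V(f)-V(f)|$. □

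The matching lower bound already holds for binary labels. We state it for a general input space.

**Lemma 2** *Let $\mathcal X_1,\dots,\mathcal X_K$ be disjoint cells of probability $1/(2K)$ each. Let $\varphi:\mathcal X\to[0,1]$ have conditional mean $\bar\varphi>0$ on every cell. For $0<\theta\le1/2$ and $\sigma\in[-1,1]^K$, let $Y\in\{-1,1\}$ have conditional mean $\theta\sigma_a\varphi(x)$ on $\mathcal X_a$, and zero outside the cells. If*

$$T\le cK\qquad\text{or}\qquad\theta^2\min\{n,\ (b/K+\log(en))T\}\le cK,$$

*then every protocol has expected excess risk at least $\theta\bar\varphi/32$ for some $\sigma$.*

**Proof:** Here $\eta(x,x')=(E[Y|x]-E[Y|x'])/2$, so the excess risk of $f$ equals $\frac12E[|\eta|-S_f\eta]$. Keep only the pairs with one input in a cell and the other outside all cells. This gives the lower bound

$$\frac{\theta\bar\varphi}{8K}\sum_a(|\sigma_a|-\sigma_ar_a),$$

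where $r_a\in[-1,1]$ is the $\varphi$-weighted average of $S_f(x,x')$ over $x\in\mathcal X_a$ and $x'$ outside the cells. Draw $\sigma$ uniformly. It suffices to prove $E\langle\sigma,r\rangle\le K/4$. Fix the public randomness and that of the global machine, so that $r$ is a function of the transcript $\Pi$.

There are at most $2^T$ transcripts. The sub-Gaussian maximal inequality gives $E\langle\sigma,r\rangle\le\sqrt{2KT\log2}$, which settles the case $T\le cK$.

For the other case, let $I(\sigma)$ be the Fisher information matrix of $\Pi$. Integration by parts gives $E[\sigma_ar_a]=E[\frac12(1-\sigma_a^2)\partial_aE_\sigma r_a]$. Since $|\partial_aE_\sigma r_a|\le I_{aa}(\sigma)^{1/2}$,

$$E\langle\sigma,r\rangle\le\tfrac12\big(K\sup_\sigma\operatorname{tr}I(\sigma)\big)^{1/2}.$$

It remains to show that $\operatorname{tr}I\le K/4$.

Let $\xi_j$ be the gradient in $\sigma$ of the log-likelihood of $D_j$. A transcript has probability $\prod_jp_j(\Pi,\sigma)$, with one factor per machine, and $\nabla\log p_j=E[\xi_j|\Pi]$. These products sum to one even if each machine is given its own parameter. Differentiating that identity in the parameters of two different machines shows that the cross terms vanish. Thus

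$$\operatorname{tr}I=\sum_jE\big\|E[\xi_j|\Pi]\big\|^2.$$

Given the inputs, each observation adds to at most one coordinate of $\xi_j$ an independent centered term bounded by $2\theta$. In particular, $\operatorname{tr}I\le4\theta^2n$.

Let $B_j$ be the event that no cell contains more than $n_0=C(b/K+\log(en))$ inputs of $D_j$. A Chernoff bound and a union bound over the $b$ observations give $P(B_j^c)\le1/n$. Hence $\sum_jE\|\xi_j1_{B_j^c}\|^2\le4\theta^2$.

The vector $\xi_j1_{B_j}$ is centered and sub-Gaussian with variance proxy $4\theta^2n_0$ in every direction. The variational formula for relative entropy therefore bounds $E\|E[\xi_j1_{B_j}|\Pi]\|^2$ by $8\theta^2n_0$ times the mutual information between $D_j$ and $\Pi$. For fixed $\sigma$ the samples are independent, so these mutual informations sum to at most $T\log2$. We conclude that $\operatorname{tr}I\le C\theta^2\min\{n,n_0T\}\le K/4$. □

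**Theorem 2** *Let $k,b\ge2$ and $m\ge1$. If $T\le ck$, then $\mathcal M_\infty\ge c$. If $T\ge Ck\Lambda$, then*

$$c\Lambda^{-1/2}\min\{1,\varepsilon_T\}\le\mathcal M_\infty\le\mathcal M_2\le C\Lambda\,\varepsilon_T.$$

**Proof:** Apply Lemma 2 with $K=k-1$ single-item cells and $\varphi=1$. Take $\theta=1/2$ for the first claim, and $\theta=c\Lambda^{-1/2}\min\{1,\varepsilon_T\}$ for the second.

If $b\ge k$, the upper bound is Theorem 1 with $m_0=\min\{m,\lfloor T/(Ck\Lambda)\rfloor\}$. If $b<k$, the machines report

$$n'=\min\big\{m\lfloor b/2\rfloor,\ \lfloor T/(2\lceil\log_2k\rceil)\rfloor\big\}$$

disjoint local pairs of inputs, each sorted by label. These give independent unbiased estimates of $V$. By (4), maximizing their average has expected excess risk at most $C\sqrt{kL/n'}\le C\Lambda\varepsilon_T$. □

**Corollary 1** *Let $\mathcal X=[0,1]^d$ and $0<\beta\le1$. Consider all $\rho$ for which $\eta$ is $\beta$-Hölder with constant one in the maximum norm. Put*

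$$\psi=n^{-\frac\beta{2\beta+d}}+\min\Big\{T^{-\frac\beta{2\beta+d}},(bT)^{-\frac\beta{2\beta+2d}}\Big\}+T^{-\frac\beta d}.$$

*The minimax excess risks of two-round and of arbitrary protocols lie between $c\psi/\sqrt{\log(en)}$ and $C\psi\log^2(en)$, with constants depending on $d$ and $\beta$.*

**Proof:** Let $\epsilon=(C\log(en))^{\beta/d}\psi$ and $H=\lfloor\epsilon^{-1/\beta}\rfloor$. The upper bound is trivial if $H<2$. Otherwise, treat the $k=H^d$ cubes of side $1/H$ as items. Then $k\le n$, $T\ge Ck\Lambda$ and $\varepsilon_T\le2\epsilon$.

Replacing $\eta$ by its conditional means on pairs of cubes changes every $V(f)$ by at most $\epsilon$. After this replacement, $V(f)$ is the expected value of $V$ at the score obtained by evaluating $f$ at one independent random input from each cube. So scores that are constant on cubes lose at most $2\epsilon$, and Theorem 2 applies.

For the lower bound, put $\epsilon=c\psi$ and take uniform inputs. Use half of the cubes of side $1/(2\lceil\epsilon^{-1/\beta}\rceil)$ as cells, with a tent function $\varphi$ on each. Then $K\asymp\epsilon^{-d/\beta}$, and $\theta=c\epsilon/\sqrt{\log(en)}$ satisfies the Hölder condition. If the last term of $\psi$ is the largest, the first condition of Lemma 2 holds. Otherwise the second condition holds. □

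**Remark 1** *About $\min\{b,k\}$ bits per machine on average give the centralized rate $\sqrt{k/n}$, up to logarithms. There is no restriction on $m$, and labels on different machines are never compared.*

## Necessity of Communication

We now bound $\mathcal M_1$ from below. We construct distributions for which a good ordering must look up entries in many large tables. The addresses are too faint for one machine to detect, although the machines can recover them together. We then show that simultaneous messages must essentially describe the whole of every table.

### Orderings That Read Tables

An arc $a\to a'$ is *violated* if $a$ is ranked below $a'$. The *cost* of an ordering is the total weight of its violated arcs.

Let $k$ be large, let $J=2^r$ with $2\le J\le k/8$, and put $N=\lfloor k/((r+1)(r+2))\rfloor$. For each $g\le N$, fix a table $\Phi_g:\{0,1\}^r\to\{0,1\}$ and an address $v_g=(v_{g,0},\dots,v_{g,r-1})\in\{0,1\}^r$. We use three kinds of items.

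*Markers.* There are $4J$ markers, numbered increasingly. The last one is called the *wall*. Each marker has an arc of weight at least $(r+2)k$ to every marker with a smaller number.

When the markers are sorted, identify the $4J-1$ gaps between them, from bottom to top, with the in-order listing of a complete binary tree with levels $0,\dots,r+1$. An address specifies a path from the root to level $r$, where the digit $1$ selects the upper child.

*Search items.* Group $g$ contains items $y_0,\dots,y_r$. For $i<r$, the *allowed* gaps of $y_i$ are the nodes at level $i$. The allowed gaps of $y_r$ consist of one child of each node $w$ at level $r$, namely the child selected by $\Phi_g(w)$.

We impose a penalty of $r+1$ on all other positions, including those below all markers or above the wall. For sorted markers, arcs realize this penalty up to an additive constant. Where the penalty rises on crossing a marker upward, add an arc of weight $r+1$ from that marker to $y_i$. Where it falls, add the reverse arc.

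*Helpers.* For each $0\le i<i'\le r$, group $g$ contains a helper $u$ with arcs

$$y_{i'}\to u\ \ (\text{weight }2),\qquad u\to y_i\ \ (\text{weight }2),\qquad y_i\to y_{i'}\ \ (\text{weight }1).$$

If $v_{g,i}=0$, there is also an arc of weight $2$ from $u$ to the wall. These are the only arcs that depend on the addresses.

Search items and helpers are called *light*. Their number is $k_1=N(r+1)(r+2)/2$, which lies in $[k/4,k/2]$. Any remaining items are unused. Call group $g$ *correct* if the markers are sorted and $y_r$ occupies the child of $v_g$ selected by $\Phi_g(v_g)$.

**Lemma 3** *The cost of any ordering exceeds the minimum cost by at least the number of incorrect groups.*

**Proof:** Suppose the markers are not sorted. Then two markers that are consecutive among the markers appear in the wrong order. Exchanging their places saves at least $(r+2)k$ on the arc between them. It loses at most $2(r+1)k_1\le(r+1)k$ on arcs to light items. The excess cost is therefore at least $k\ge N$.

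Now suppose the markers are sorted. No arcs join different groups, so the groups can be optimized separately. Consider the arcs belonging to one helper, and minimize their cost over its position. If $y_i$ and $y_{i'}$ are below the wall, the minimum is as follows.

| | $y_{i'}$ above $y_i$ | $y_{i'}$ below $y_i$ |
|---|---|---|
| $v_{g,i}=1$ | $1$ | $2$ |
| $v_{g,i}=0$ | $3$ | $2$ |

Indeed, the helper can satisfy both of its arcs to search items only when $y_{i'}$ is above $y_i$. It cannot then also be above the wall.

Call the smaller entry of the relevant row the baseline, and the corresponding order the preferred one. Wherever the items lie, the directed triangle costs at least $1$. So the cost is always at least the baseline minus $1$.

A search item belongs to $r$ pairs. Placing it above the wall thus saves at most $r$ and incurs the penalty $r+1$. Hence the cost of a group, apart from the additive constant, is at least the sum of its baselines. It is larger by at least $1$ unless all search items are in allowed gaps and all pairs are in preferred order.

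These conditions hold when the search items follow the path $v_g$ and $y_r$ takes the selected child, so the sum of the baselines is attained. Conversely, the conditions force this placement. The item $y_0$ must be at the root. If $y_0,\dots,y_{i-1}$ follow the path, the preferred orders confine $y_i$ to the subtree rooted at the next node of the path. That subtree contains exactly one allowed gap of $y_i$. □

### Realization by Rating Distributions

Every tournament can be realized by independent dice (Angel and Davis 2016; Akin 2019). We need a quantitative version, in which the arc weights are exact and the addresses barely affect the distribution.

**Lemma 4** *Let $0<\alpha\le c/(r\max\{k,J^2\})$. There are distributions $\rho_{\Phi,v}$ with a common input marginal and integer labels in $[-7k,7k]$ such that:*

1. *the excess risk of any ordering is at least $\alpha/k$ times its number of incorrect groups;*
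2. *the label laws of helpers do not depend on $\Phi$, and those of all other items do not depend on $v$;*
3. *changing $v_g$ affects only the helpers of group $g$, which have total probability at most $r(r+1)/k$, and multiplies each of their label probabilities by a factor in $[1-512\alpha,1+512\alpha]$.*

**Proof:** Give the wall probability $1/4$. Divide another $1/4$ equally among the other markers, and $1/2$ equally among the light items. Writing $\pi_a$ for these probabilities, we have $\pi_a\ge1/(16J)$ for markers and $1/k\le\pi_a\le2/k$ for light items. Put $\lambda=\alpha/k$.

Assign each arc with a light endpoint to one such endpoint, choosing the helper if there is one. If $a$ is assigned an arc of weight $w$ with other endpoint $a'$, set

$$\Gamma_{aa'}=\pm\frac{\lambda w}{2\pi_a\pi_{a'}},$$

with the plus sign for $a\to a'$. Set all other entries of $\Gamma$ to zero. Let $A_{aa'}=|\Gamma_{aa'}|$, except that $A_{u,\mathrm{wall}}=1/64$ for every helper $u$.

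We have $0\le\Gamma_{u,\mathrm{wall}}\le4\alpha\le1/128$, so $|\Gamma|\le A$ entrywise. The row sum of $A$ is at most $32\alpha(r+1)J^2+r\alpha k$ for a search item, and at most $2\alpha k+1/64$ for a helper. Both are at most $1/32$ when $c$ is small.

Give item $a$ the five labels $\ell_{a,i}=k+5(a-1)+i$ for $1\le i\le5$. Define

$$\chi_a=-\delta_{\ell_{a,1}}+\delta_{\ell_{a,3}}+\delta_{\ell_{a,4}}-\delta_{\ell_{a,5}},\qquad\Omega(\mu,\nu)=\iint\operatorname{sgn}(y-y')\,d\mu(y)\,d\nu(y').$$

At the five labels of $a$, the function $y\mapsto\Omega(\chi_a,\delta_y)$ takes the values $1,2,1,-1,-1$. It vanishes at all other integers. Consequently, for all $a,a'$,

$$\Omega(\chi_a,\chi_{a'})=\Omega(\chi_a,|\chi_{a'}|)=0,\qquad\Omega(\chi_a,\delta_{\ell_{a',2}})=2\cdot1_{\{a=a'\}}.\tag{5}$$

Let $\mu^\circ$ denote $\mu$ plus its reflection about zero. Give item $a$ the label law

$$\nu_a=\tfrac14\delta^\circ_{\ell_{a,2}}+2\sum_{a'}\big(A_{aa'}|\chi_{a'}|^\circ+\Gamma_{aa'}\chi_{a'}\big)+\kappa_a.$$

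Here $\kappa_a$ carries the remaining mass $\frac12-16\sum_{a'}A_{aa'}\ge0$. For a light item, this mass is divided equally between $\pm(6k+1)$. For the $j$-th marker, $\kappa_a=\frac12\delta_j$. Each $\nu_a$ is a probability measure.

The form $\Omega$ vanishes on two symmetric measures. It also vanishes between an atom in $[1,k]$ and a symmetric measure supported outside $[-k,k]$. With (5), this gives

$$\eta(a,a')=\Omega(\nu_a,\nu_{a'})=\Gamma_{aa'}-\Gamma_{a'a}$$

unless both items are markers. For markers $j,j'$ it gives $\eta=\frac14\operatorname{sgn}(j-j')$.

By (1), ranking $a$ below $a'$ instead of above it adds $2\pi_a\pi_{a'}\eta(a,a')$ to that pair's contribution to the risk. Thus the risk equals a constant plus $\lambda$ times the cost. The arcs between markers have weight at least $1/(512J^2\lambda)\ge(r+2)k$, as required. Lemma 3 proves part 1.

Part 2 follows from the assignment of arcs. For part 3, the only probabilities that change have the form $2(1/64\pm\Gamma_{u,\mathrm{wall}})$, with $0\le\Gamma_{u,\mathrm{wall}}\le4\alpha\le1/128$. □

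### The Cost of One Round

The machines jointly know the addresses, so the usual lower bound for the index problem (Kremer, Nisan, and Ron 1999) does not apply directly. We show that a few independent runs at one address vector can be recombined to imitate a run at any neighboring vector. Recombining simultaneous messages appears in Babai et al. (2003), and rejection sampling is a standard tool in communication complexity (Harsha et al. 2010).

**Lemma 5** *Let $h=\lceil3\log(16T)\rceil$. Suppose that a family $\rho_{\Phi,v}$ admits a statistic $Z$ of the local sample with the following properties.*

1. *The law of $Z$ does not depend on $\Phi$.*
2. *If $v'$ differs from $v$ in one group, then $W=d\rho_{\Phi,v'}^{\otimes b}/d\rho_{\Phi,v}^{\otimes b}$ is a function of $(Z,v,v')$ alone, and $E_{\Phi,v}W^h\le e$.*

*If a one-round protocol with $T$ bits guesses $\Phi_g(v_g)$ with error probability at most $1/8$, averaged over independent uniform $\Phi,v,g$, then $hT\ge NJ/6$.*

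**Proof:** Fix the public randomness so that the error bound still holds. At most $T$ machines send a nonempty message, and we ignore the others.

Draw $\Phi$ and $v$ uniformly. For each machine, draw $h$ independent local samples from $\rho_{\Phi,v}$, with independent private randomness, and compute the corresponding messages. Give a decoder all these messages, which take at most $hT$ bits. Also give it $v$ and the value of $Z$ for every sample. By property 1, this side information is independent of $\Phi$.

To guess an arbitrary entry $\Phi_g(w)$, the decoder forms $v'$ by replacing $v_g$ with $w$. For each machine, it inspects the $h$ copies in turn and accepts each with probability $\min\{W,e\}/e$. It can compute this probability by property 2. It keeps the first accepted message, or the first message if none is accepted. It then runs the global machine on the kept messages and takes its guess for group $g$.

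To analyze this procedure, put

$$\zeta=E[W1_{\{W>e\}}]\le e^{1-h}EW^h\le e^{2-h}\le(2/3)^h.$$

Each copy is accepted with probability at least $(1-\zeta)/e\ge1/3$. An accepted sample has density $\min\{W,e\}/E\min\{W,e\}$ with respect to $\rho_{\Phi,v}^{\otimes b}$. Both this density and $W$ dominate $\min\{W,e\}$, whose mean is at least $1-\zeta$. So the accepted sample is within total variation $\zeta$ of $\rho_{\Phi,v'}^{\otimes b}$.

Given $(\Phi,v)$, the machines are treated independently. The kept messages are therefore within total variation $2T(2/3)^h\le1/8$ of a true run under $\rho_{\Phi,v'}$.

For uniform $(g,w)$, the triple $(\Phi,v',g)$ is uniform. Hence the decoder's error probability, averaged over all $NJ$ entries, is at most $1/4$. Let $H_2$ denote binary entropy. Fano's inequality for each entry and the concavity of $H_2$ show that the messages carry at least $NJ(1-H_2(1/4))\ge NJ/6$ bits about $\Phi$, given the side information. This cannot exceed $hT$. □

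**Theorem 3** *For all $m\ge1$, $b\ge2$ and $1\le T\le ck^2/L^3$,*

$$\mathcal M_1\ge\frac c{L^4}\min\Big\{\sqrt{\frac kb},\ \frac1k,\ \Big(\frac k{TL^3}\Big)^2\Big\}.$$

**Proof:** For small $c$, the hypothesis forces $k$ to be large. Let $J=2^r$ be the least power of two that is at least $\max\{2,C_1TL^3/k\}$. We have $r,h\le CL$ and $N\ge k/(CL^2)$. Choose $C_1$ large enough that $NJ/6>hT$. Then choose the constant in the hypothesis small enough that $J\le k/8$.

Apply Lemma 4 with

$$\alpha=\frac{c_1}{L^2}\min\Big\{\sqrt{\frac kb},\ \frac1k,\ \frac1{J^2}\Big\},$$

where $c_1$ is small. Let $Z$ record all inputs of a local sample and the labels of its helper observations. By Lemma 4, the law of $Z$ does not depend on $\Phi$, and $W$ is a function of $(Z,v,v')$.

The likelihood ratio of one observation is $1+\Delta$, where $E\Delta=0$, $|\Delta|\le512\alpha\le1/h$ and $P\{\Delta\ne0\}\le r(r+1)/k$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

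$$EW^h\le(Ee^{h\Delta})^b\le\exp(bh^2E\Delta^2)\le\exp(CbL^4\alpha^2/k)\le e.$$

Thus both properties in Lemma 5 hold.

Suppose that a one-round protocol had expected excess risk at most $\alpha N/(8k)$ on this family. By Lemma 4, its expected fraction of incorrect groups would be at most $1/8$. In a correct group, $\Phi_g(v_g)$ is revealed by whether $y_r$ occupies an upper or a lower child. Lemma 5 would give $hT\ge NJ/6$, a contradiction. Therefore $\mathcal M_1\ge\alpha N/(8k)\ge c\alpha/L^2$. □

**Theorem 4** *If $T\ge Ck\Lambda$, then*

$$\mathcal M_1\le C\min\Big\{\sqrt{kL/b},\ \ \Lambda\varepsilon_T+\Lambda^2(k/T)^{3/2}\Big\}.\tag{6}$$

*If $T\ge Ck^2\Lambda$, then $\mathcal M_1\le C\Lambda\varepsilon_T$. If $b\ge k^5$ and $Ck\Lambda\le T\le ck^2/L^3$, then for every $m$,*

$$cL^{-4}\sqrt{k/b}\le\mathcal M_1\le C\sqrt{kL/b}.\tag{7}$$

**Proof:** For the first bound in (6), machine 1 sends a maximizer of $Q^1_\infty$, and (4) applies. Together with Theorem 3, this proves (7), because $\sqrt{k/b}\le k^{-2}$ when $b\ge k^5$.

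When $b<k$, the protocol in Theorem 2 already has one round. Otherwise, run Step 1 of DFRank-C with half of the budget. The global machine then knows everything in (3) except $Q^1_\infty$. If $T\ge Ck^2\Lambda$, machine 1 also sends its table of pair counts, which determines $Q^1_\infty$.

For the second bound in (6), machine 1 sends a sketch instead. Put $J=\lfloor T/(Ck\Lambda)\rfloor\ge1$. If $b\le kJ$, it sends its whole sorted list of inputs. Otherwise it cuts this list into $J$ consecutive stretches of length at most $2b/J$. It then divides the occurrences of each item within each stretch into cells of size at most $2b/(kJ)$, using at most $2kJ$ cells in all. For each cell, it sends the item, the size, and the rank of one independently and uniformly chosen member.

Replace every rank in $Q^1_\infty$ by the rank chosen for its cell. Given the data, the result is unbiased, since $S_f$ vanishes within a cell. Changing one chosen member affects only pairs between that cell and its own stretch, so it changes the estimate by at most $C/(kJ^2)$. By (4), the additional uniform error has expectation at most $C\sqrt L\,J^{-3/2}\le C\Lambda^2(k/T)^{3/2}$. □

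**Remark 2** *Take $m=k$ and $b=k^5$. To reach half of the lower bound in (7), two rounds need only $k\,\mathrm{polylog}(k)$ bits, while one round needs more than $ck^2/L^3$. At the latter budget, the two minimax risks differ by a factor of $\sqrt k$ up to logarithms.*

**Remark 3** *For $b\ge k^3$, Theorem 3 keeps the one-round risk at the single-machine level until $T$ is about $k\min\{k,(b/k)^{1/4}\}$. Given enough machines, Theorem 4 improves on that level beyond about $k\min\{k,(b/k)^{1/3}\}$. So a threshold of $k^2$ bits is false for $b\ll k^4$, and some condition like $b\ge k^5$ is necessary. The exponent $3/2$ in (6) agrees with the $\epsilon^{-2/3}$ cost that Gopalan et al. (2025) found for one comparison probability.*

**Remark 4** *The separation depends on the misranking risk and on graded labels. For binary labels, counts per item and label determine the pooled empirical risk. For least squares ranking, counts and label sums per item determine the pooled minimizer. In both cases $O(k)$ numbers per machine suffice in one round. Theorem 3 also applies to every hypothesis space that realizes all orderings of some $k$ inputs, such as linear scores on $\mathbb R^k$ or a Gaussian RKHS.*

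## Conclusion

For distribution-free ranking of $k$ items, this paper determined the optimal trade-off between communication and misranking risk up to logarithmic factors. To attain it, one machine that holds data must only hear short summaries from the others. When $b\ge k^5$, this exchange is also necessary for budgets between about $k$ and $k^2$ bits. The exact one-round rate for smaller local samples remains open. So does the need for interaction under transitive preferences, since our hard distributions contain preference cycles.

## References

Acharya, J.; Canonne, C. L.; Sun, Z.; and Tyagi, H. 2022. The role of interactivity in structured estimation. In *COLT*.

Akin, E. 2019. Generalized intransitive dice: Mimicking an arbitrary tournament. arXiv:1901.09477.

Angel, L.; and Davis, M. 2016. A direct construction of non-transitive dice sets. arXiv:1610.08595.

Arjevani, Y.; and Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. In *NeurIPS*.

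Babai, L.; Gál, A.; Kimmel, P. G.; and Lokam, S. V. 2003. Communication complexity of simultaneous messages. *SIAM J. Comput.* 33(1): 137–166.

Barnes, L. P.; Han, Y.; and Özgür, A. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Braverman, M.; Garg, A.; Ma, T.; Nguyen, H. L.; and Woodruff, D. P. 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*.

Chen, H.; Li, H.; and Pan, Z. 2019. Error analysis of distributed least squares ranking. *Neurocomputing* 361: 222–228.

Chen, H.; Wang, Y.; Wang, Y.; and Zheng, F. 2021. Distributed ranking with communications: Approximation analysis and applications. In *AAAI* 35(8): 7037–7045.

Clémençon, S.; Lugosi, G.; and Vayatis, N. 2008. Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36: 844–874.

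Dagan, Y.; and Feldman, V. 2020. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*.

DeVore, R. A.; and Lorentz, G. G. 1993. *Constructive Approximation*. Springer.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56(3): 607–617.

Gopalan, P.; Meka, R.; Raghavendra, P.; Singhal, M.; and Wigderson, A. 2025. The communication complexity of distributed estimation. arXiv:2511.21015.

Harsha, P.; Jain, R.; McAllester, D.; and Radhakrishnan, J. 2010. The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56(1): 438–449.

Jordan, M. I.; Lee, J. D.; and Yang, Y. 2019. Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114: 668–681.

Kremer, I.; Nisan, N.; and Ron, D. 1999. On randomized one-round communication complexity. *Computational Complexity* 8: 21–49.

Lin, S.-B.; Wang, D.; and Zhou, D.-X. 2020. Distributed kernel ridge regression with communications. *J. Mach. Learn. Res.* 21: 1–38.

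McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188.

Meng, J.-Y.; Guo, Z.-C.; and Mao, Y. 2026. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712.

Salehkaleybar, S.; Sharifnassab, A.; and Golestani, S. J. 2021. One-shot federated learning: Theoretical limits and algorithms to achieve them. *J. Mach. Learn. Res.* 22.

Vogel, R.; Bellet, A.; Clémençon, S.; Jelassi, O.; and Papa, G. 2019. Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.

Yuan, D.; Guo, T.; and Huang, Z. 2025. Distributed nonparametric estimation: From sparse to dense samples per terminal. arXiv:2501.07879.

Zhang, W.; Zhu, L.; and Yang, S. 2026. Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

Zhang, Y.; Duchi, J.; and Wainwright, M. 2015. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.* 16: 3299–3340.

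Zhu, Y.; and Lafferty, J. 2018. Distributed nonparametric regression under communication constraints. In *ICML*.
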